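# End-effector formation control of planar passive-active manipulators that do not start from rest: three can succeed, four generically cannot

Claude

*Autonomous unpublished manuscript*

**Abstract**—Peng, Jayawardhana and Xin proposed a distributed end-effector formation controller for planar two-link manipulators, some of which are passive-active (PA), assuming that every PA manipulator starts from rest. This paper studies how many PA manipulators can be accommodated without that assumption. The main result is a lower bound for four or more PA manipulators with distinct target points and nondegenerate mechanical parameters. For all base positions and angular momenta outside a proper algebraic set, the formation error reaches a positive constant in every time window of a given length. This holds for every initial posture and every torque, and scaling the momenta down only lengthens the window. The number four is optimal. For three identical PA manipulators on a common base and a triangle of admissible circumradius, one additional local term in the controller gives exponential convergence to an exact rotating formation from an open set of initial states. A feedback using more information does so for an open set of base positions.

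*Index Terms*—Formation control, underactuated manipulator, angular momentum, performance limitations.

## I. Introduction

Formation control of end-effectors lets several manipulators handle an object together using relative measurements. For fully-actuated manipulators, Wu et al. [1] achieve a rigid shape by placing virtual springs between the end-effectors. Peng, Jayawardhana and Xin [2] extend this design to groups containing PA manipulators, which move in a horizontal plane and have a motor only at the second joint. They use the fact that a PA manipulator released from rest is holonomic [3], [4], and they simulate groups with up to three such manipulators.

A manipulator whose first motor fails during a motion does not start from rest. It keeps its angular momentum and, unless that momentum is zero, can never stop. The sequel [5] lists the rest assumption as the first limitation of [2], and avoids it by installing joint springs. Conserved momentum has been studied for a single mechanism by Grizzle et al. [6] and by Nanos and Papadopoulos [7], who identify where a space robot with nonzero momentum can hold its end-effector still. Rotating formations of agents without this constraint are designed in [8].

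In this paper, we keep the model of [2] and ask whether the shape can be attained while the manipulators keep moving. To our knowledge, the closest result is the count in [5, Remark 3.1], by which a *static* formation of four underactuated manipulators is overdetermined. That count does not settle the moving case. Up to a time shift, the pose and velocity of a moving formation supply five parameters, more than the four momenta to be matched. Indeed, Section IV shows that four arms with massless links can keep a formation forever for an open set of momenta.

Firstly, we prove that four nondegenerate PA manipulators, with generic bases and momenta, cannot keep a formation on any time interval, nor approximate one arbitrarily well (Theorem 3.1). Neither a favorable initial posture nor unbounded centralized torques help. In contrast, any number of manipulators at rest keep a formation in which they start. The key step is that an end-effector motion has constant momentum for only finitely many positions of the base.

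Secondly, we construct controllers for three identical PA manipulators whose bases coincide or are close together (Theorem 3.2). Finally, we give an explicit bound for separated bases. In the first layout simulated in [2], it shows that the best asymptotic edge error is exactly 1.6 m for every nonzero momentum, although the desired square has side 0.4 m.

Section II gives the model and the problem, Section III the results and proofs, Section IV examples, and Section V the conclusion.

## II. Preliminaries and Problem Formulation

We consider $N$ two-link manipulators. Manipulators $1,\dots,m$ are PA, and the others, if any, are fully actuated. As in [2], there is no gravity or friction, and joint limits and collisions are not modeled.

*Notation:* The plane is $\mathbb C$, with imaginary unit $\mathrm j$. We write $a\cdot c=\operatorname{Re}(\bar ac)$ and $a\times c=\operatorname{Im}(\bar ac)$. The index $i$ is dropped when only one manipulator is discussed. Dimensions are real unless stated otherwise.

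### A. Manipulator Dynamics and Kinematics

Let $q=(\theta,\psi)\in\mathbb T^2$ be the first and second joint angles, and let $b$ be the base position. The end-effector is at $x=b+y$, where
$$y=h(q)=L_1e^{\mathrm j\theta}+L_2e^{\mathrm j(\theta+\psi)}.$$
Thus $R_-\le|y|\le R_+$, with $R_\pm=|L_1\pm L_2|$. The dynamics are the Euler–Lagrange equations $M(q)\ddot q+C(q,\dot q)\dot q=u$. The mass matrix is positive definite, with
$$M_{11}=\alpha_1+\alpha_2+2\alpha_3\cos\psi,\quad M_{12}=\alpha_2+\alpha_3\cos\psi,\quad M_{22}=\alpha_2,$$
where the $\alpha_k$ are the mechanical parameters of [2]. A PA manipulator has $u=(0,\tau)$. We allow all locally integrable torques.

Define
$$\beta=\frac{\alpha_3}{L_1L_2},\qquad \kappa_1=\alpha_1-\beta L_1^2,\qquad \kappa_2=\alpha_2-\beta L_2^2 .$$

**Assumption 1.** Every PA manipulator has $\beta\ne0$ and $|\kappa_1|L_2\ne|\kappa_2|L_1$.

This holds for almost all mechanical parameters, including those of [2] (see Section IV).

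### B. Properties of the PA Manipulator with Nonzero Momentum

Introduce the momentum and the phase
$$p=M_{11}\dot\theta+M_{12}\dot\psi,\qquad \varphi=\theta+\int_0^\psi \frac{M_{12}}{M_{11}} .$$
On the torus, $\varphi$ is defined locally up to an additive constant. Let $\tilde J=\partial x/\partial\psi$ at fixed $\varphi$. This is the reduced Jacobian of [2].

The kinetic energy is $\frac12M_{11}\dot\varphi^2+\frac12\mu\dot\psi^2$, with $\mu=\det M/M_{11}$. Hence $p$ is constant for a PA manipulator, and the classical Routh reduction gives
$$\dot\varphi=\frac{p}{M_{11}(\psi)},\tag{1}$$
$$\mu\ddot\psi+\tfrac12\mu'\dot\psi^2+\frac{\alpha_3p^2\sin\psi}{M_{11}^2}=\tau. \tag{2}$$
For $p=0$, equation (1) is the holonomic constraint of [3], [4].

**Lemma 2.1.** Along any differentiable joint trajectory,
$$p=\beta\,y\times\dot x+W,\qquad W:=\kappa_1\dot\theta+\kappa_2(\dot\theta+\dot\psi).\tag{3}$$
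If $\sin\psi\ne0$ and $y=\sqrt s\,e^{\mathrm j\vartheta}$, then
$$W=(\kappa_1+\kappa_2)\dot\vartheta+G(s)\frac{\dot s}{s},\qquad
G(s)=\pm\frac{(\kappa_1-\kappa_2)s+(\kappa_1+\kappa_2)(L_2^2-L_1^2)}{2\sqrt{(R_+^2-s)(s-R_-^2)}},\tag{4}$$
where $\pm$ is the sign of $\sin\psi$. Under Assumption 1, $G$ has at most one zero, $|G(s)|\to\infty$ as $s\uparrow R_+^2$, and $\tilde J$ never vanishes.

*Proof.* Let $\omega_1=\dot\theta$ and $\omega_2=\dot\theta+\dot\psi$. Equation (3) follows by comparing
$$p=\sum_{k=1}^2(\alpha_k+\alpha_3\cos\psi)\omega_k,\qquad y\times\dot x=\sum_{k=1}^2(L_k^2+L_1L_2\cos\psi)\omega_k .$$
For (4), substitute
$$\dot\vartheta=\dot\theta+\frac{s+L_2^2-L_1^2}{2s}\dot\psi,\qquad \dot s=-2L_1L_2\sin\psi\,\dot\psi,$$
and use $(2L_1L_2\sin\psi)^2=(R_+^2-s)(s-R_-^2)$. The numerator of $G$ is affine in $s$, and at $s=R_+^2$ it equals $2R_+(\kappa_1L_2-\kappa_2L_1)\neq0$.

If $\tilde J=0$, some nonzero joint velocity has $\dot x=0$ and $p=0$. The first equation gives $L_1|\omega_1|=L_2|\omega_2|$, and (3) gives $\kappa_1\omega_1+\kappa_2\omega_2=0$. Together they contradict Assumption 1. $\square$

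When $\sin\psi\ne0$, the momentum is a linear form in $\dot x$, with kernel $\mathbb R\tilde J$.

### C. Formation Graph and the Moving Formation Problem

A desired shape is given by points $\xi_1,\dots,\xi_N$, of which $\xi_1,\dots,\xi_m$ are distinct. The set of desired formations is
$$\mathcal S=\{(g\xi_1,\dots,g\xi_N):g\in SE(2)\}.$$
We call $g$ the pose and $\operatorname{dist}(x,\mathcal S)$ the formation error. An edge $(i,k)$ of the formation graph has error $e_{ik}=|x_i-x_k|^2-|\xi_i-\xi_k|^2$. Following [2], a controller is *distributed* if $u_i$ depends only on $q_i$, $\dot q_i$ and the displacements $x_i-x_k$ to the neighbors of $i$.

The requirement $\dot q\to0$ of [2] cannot be met if some $p_i\ne0$, so we retain only the shape requirement.

**Problem 2.1.** Given bases and initial states, find torques such that $\operatorname{dist}(x(t),\mathcal S)\to0$ as $t\to\infty$.

We use the following standard facts about semialgebraic sets [9], [10]. Angles are represented by their sines and cosines.

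- **F1.** First-order formulas over the reals define semialgebraic sets. The common zero set of any family of polynomials is algebraic.
- **F2.** Let $f$ be a semialgebraic map on $A$. The values whose fibers have dimension at least $d$ form a set of dimension at most $\dim A-d$. If all fibers have dimension at most $d$, then $\dim A\le\dim f(A)+d$.
- **F3.** Zariski closure preserves dimension, and $\dim(\operatorname{cl}A\setminus A)<\dim A$ for nonempty $A$. Applied to $\{(t,(a-a_0)/t):t>0,\ a\in A\}$, the latter shows that the tangent cone of $A$ at $a_0$ has dimension at most $\dim A$.
- **F4.** Semialgebraic sets are locally connected by piecewise smooth semialgebraic paths. An infinite one contains a semialgebraic analytic arc. One of dimension one is a smooth curve outside a finite set.

## III. Lower Bounds and the Proposed Formation Controller

### A. Four or More PA Manipulators

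Write $b=(b_1,\dots,b_m)$ and $p=(p_1,\dots,p_m)$.

**Theorem 3.1.** *Let $m\ge4$. Fix the desired shape and mechanical parameters satisfying Assumption 1. There is a nonzero real polynomial $Q$ on $\mathbb C^m\times\mathbb R^m$ with the following property. If $Q(b,p)\ne0$, then for every $T>0$ there is $\varepsilon>0$ such that*
$$\max_{t_0\le t\le t_0+T/\lambda}\operatorname{dist}(x(t),\mathcal S)\ge\varepsilon \tag{5}$$
*for every $\lambda>0$, every $t_0$, and every motion with momenta $\lambda p$, whatever its initial posture and torques. In particular, the bases and initial states for which Problem 2.1 is solvable lie in a set of measure zero.*

We prepare the proof with three lemmas. The first concerns a single manipulator.

**Lemma 3.1.** Let Assumption 1 hold, and let $x(t)$ be real analytic near $t=0$ with $\dot x(0)\neq0$. There are only finitely many bases $b$ with $R_-<|x(0)-b|<R_+$ from which the end-effector can follow $x(t)$ near $t=0$ with constant momentum.

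*Proof.* Suppose first that $\ddot x\equiv0$. Then $y\times\dot x$ is constant, so constant momentum makes $W$ constant. Continue the uniform motion in a time direction in which $|y|$ increases. By analyticity, $W$ stays constant until $s$ reaches $R_+^2$, where $\dot s\ne0$. This contradicts (4), because $\dot\vartheta$ is bounded and $G$ is not. So no base works in this case.

Now let $\ddot x\not\equiv0$, and suppose that infinitely many bases work. After clearing powers of $\sin\psi$, the conditions $p^{(k)}(0)=0$, $k\ge1$, are polynomial equations in the initial posture. By F1 and F4, the working bases contain a semialgebraic analytic arc with a fixed sign of $\sin\psi$. Shrinking this arc and the time interval, we obtain from (3)
$$\beta\,(x(t)-b)\times\ddot x(t)=-\dot W(t,b).\tag{6}$$

*Step 1: complexification.* Replace $\bar b$ by an independent variable $b'$. The Zariski closure of the arc is an irreducible complex curve $\Gamma$ in the $(b,b')$-space $\mathbb C^2$. Put $y=x-b$, $y'=\bar x-b'$ and $s=yy'$. Then
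$$\dot\vartheta=\frac1{2\mathrm j}\Big(\frac{\dot x}{y}-\frac{\dot{\bar x}}{y'}\Big),\qquad \frac{\dot s}{s}=\frac{\dot x}{y}+\frac{\dot{\bar x}}{y'},$$
and
$$\dot W=(\kappa_1+\kappa_2)\ddot\vartheta+G(s)\frac{d}{dt}\Big(\frac{\dot s}{s}\Big)+sG'(s)\Big(\frac{\dot s}{s}\Big)^2. \tag{7}$$
For fixed $t$, the left side of (6) is the affine function
$$\ell_t=\beta(y'\ddot x-y\ddot{\bar x})/(2\mathrm j).$$
The product of $\ell_t+\dot W$ over the two branches of $G$ is rational and vanishes on the arc. Therefore, at all but finitely many points of $\Gamma$, equation (6) holds for one of the branches.

*Step 2: behavior at infinity.* Both branches of $G$ are holomorphic at $s=\infty$. Thus (7) is a polynomial in $1/y$ and $1/y'$ without constant term, whose coefficients stay bounded as $s\to\infty$.

The compact normalization of $\Gamma$ has finitely many points at infinity. At each of them, one of $b,b'$ has a pole, and the other has a pole or a finite limit. Discard the finitely many times at which $y$ or $y'$ tends to zero at such a point. For the remaining times, $1/y$ and $1/y'$ are bounded there, and $s\to\infty$. Hence $\ell_t$ is bounded at infinity. It extends to a holomorphic function on a compact connected Riemann surface, so it is constant on $\Gamma$.

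When $\ddot x(t)\ne0$, this says that the arc of bases lies on a real line parallel to $\ddot x(t)$. On the complexification of that line, both $y$ and $y'$ tend to infinity. Then (7) tends to zero, so $\ell_t=0$, and $x(t)$ lies on the same line. By continuity, it does so for all small $t$.

*Step 3: radial motion.* We now have $\dot\vartheta=0$, and so $p=\gamma(r)\dot r$, where $r=|y|$ and $\gamma(r)=2G(r^2)/r$. As $b$ slides along the line, $r(0)$ ranges over an interval, while $\dot r(0)\ne0$ and $\ddot r(0)$ do not change. On this interval, $\dot p(0)=0$ reads
$$\dot r(0)^2\gamma'(r)+\ddot r(0)\gamma(r)=0.$$
Thus $\gamma(r)=c_1e^{c_2r}$ there, and by analyticity on all of $(R_-,R_+)$. This contradicts the unboundedness of $G$. $\square$

For the rest of this subsection, let $N=m=4$. Let $Z_b\subset\mathbb T^8$ be the compact set of postures with $x\in\mathcal S$. Call $q\in Z_b$ *singular* if some nonzero rigid velocity field $v(x)=a+\mathrm j\omega x$ satisfies $v(x_i)\in\mathbb R\tilde J_i$ for all $i$. This is the analogue of a parallel-mechanism singularity [11]. Let $Y_b$ be the compact set of singular postures, and let
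$$F_b=Y_b\cup\{q\in Z_b:\sin\psi_i=0\text{ for some }i\}.$$
An *exact motion* is a $C^1$ curve in $Z_b$, defined on a nontrivial interval, whose momenta are constantly $p$.

**Lemma 3.2.** Outside a proper algebraic set of pairs $(b,p)\in\mathbb R^{12}$, all $p_i$ are nonzero, $\dim Y_b\le1$, and there is no exact motion.

*Proof.* Discard the hyperplanes $p_i=0$. By F3, it suffices to discard finitely many further semialgebraic sets of dimension at most 11.

*Step 1: dimensions of $Y_b$ and $F_b$.* The sets $Z_b$ are the fibers of the map
$$SE(2)\times\mathbb T^8\to\mathbb C^4,\qquad b_i=g\xi_i-h_i(q_i).\tag{8}$$
Fix $g$ and $\psi_1,\dots,\psi_4$. Each $\tilde J_i$ is then a nonzero constant times $e^{\mathrm j\theta_i}$.

Up to scale, the nonzero rigid velocity fields form a two-dimensional family. A field that vanishes at no $x_i$ determines every $\theta_i$ modulo $\pi$. The only other fields are the rotations about the four distinct points $x_i$, and each leaves just one $\theta_i$ free. So the singular choices of $(\theta_1,\dots,\theta_4)$ have dimension at most two.

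The singular pairs $(g,q)$ therefore have dimension at most $3+4+2=9$. The pairs with some $\sin\psi_i=0$ have dimension 10. By F2, outside a set of bases of dimension at most 7,
$$\dim Y_b\le1,\qquad\dim F_b\le2.\tag{9}$$

*Step 2: motions contained in $F_b$.* Consider the triples $(b,q,w)$ such that $b$ satisfies (9), $q\in F_b$, and $w$ is in the tangent cone of $F_b$ at $q$. They form a semialgebraic set of dimension at most $8+2+2=12$. Map each triple to $b$ and the four momenta of the joint velocity $w$. An exact motion in $F_b$ is nonconstant, so it gives an infinite fiber over $(b,p)$. By F2, such pairs have dimension at most 11.

*Step 3: all other motions.* At a point outside $F_b$, the four momenta are linear forms in $\dot g$ with no common kernel. Three of them are therefore independent. We treat the triple $1,2,3$; the other triples are handled identically.

Let $U$ be the open set of $(g,q,p_1,p_2,p_3)\in SE(2)\times\mathbb T^8\times\mathbb R^3$ on which these three forms are independent and every $\sin\psi_i$ is nonzero. The three momentum equations determine $\dot g$. Keeping the bases (8) fixed then determines $\dot q$. Together with $\dot p_1=\dot p_2=\dot p_3=0$, this defines a rational vector field $X$ without poles on $U$.

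Let $P$ be the resulting momentum of manipulator 4, and put
$$E=\{P\ne0,\ X^kP=0\text{ for all }k\ge1\}\subset U.$$
By F1, $E$ is semialgebraic. The twelve variables $(g,q_1,q_2,q_3,p_1,p_2,p_3)$ determine the analytic germ $g(t)$, and hence $x_4(t)=g(t)\xi_4$. By Lemma 3.1, only finitely many $q_4$ complete them to a point of $E$. Thus $\dim E\le12$.

An exact motion through the point under consideration is locally a nonconstant trajectory of $X$ in $E$. It gives an infinite fiber of the map from $E$ to $(b,p_1,p_2,p_3,P)$. By F2, the corresponding pairs $(b,p)$ again have dimension at most 11. $\square$

Excluding exact motions does not yet give an error bound, because unbounded torques can make the second joints oscillate arbitrarily fast. The next lemma shows that such oscillations do not help.

**Lemma 3.3.** Suppose that $p_1\ne0$ and $\dim Y_b\le1$. If motions $q^n$ on $[0,T]$ have momenta $p$ and formation errors tending uniformly to zero, then an exact motion exists.

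*Proof.* Let $\Lambda\subset Z_b$ be the set of all subsequential limits of $q^n(t_n)$ with $t_n\in[0,T]$. By compactness, $\operatorname{dist}(q^n(t),\Lambda)\to0$ uniformly in $t$. Write $\varphi=(\varphi_1,\dots,\varphi_4)$.

We first give a sufficient condition. Suppose that near some $q^0\in\Lambda$ there is a smooth map $f$, vanishing on $\Lambda$, such that $(\varphi,f)$ has injective differential at $q^0$. On a small closed ball about $q^0$, we then have $q=\Theta(\varphi(q),f(q))$ for a smooth map $\Theta$.

Choose a subsequence with $q^n(t_n)\to q^0$ and $t_n$ convergent. While $q^n$ is in the ball, $f(q^n)$ tends uniformly to zero, and $\varphi(q^n)$ has a Lipschitz constant independent of $n$ by (1). So, for large $n$, $q^n$ stays in the ball on a fixed nontrivial interval. By the Arzelà–Ascoli theorem, a subsequence converges uniformly there to a curve $q=\Theta(\varphi,0)$ in $Z_b$. The integral form of (1) passes to the limit. Hence $\varphi$ and $q$ are $C^1$, and $q$ is an exact motion.

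There are now three cases.

*Case 1: $\Lambda$ contains a nonsingular posture.* Let $f$ consist of local defining equations of the manifold $\mathcal S$, composed with $x(q)$. A vector in the kernel of $d(\varphi,f)$ produces a rigid velocity with $\delta x_i=\tilde J_i\delta\psi_i$. Nonsingularity and $\tilde J_i\neq0$ force $\delta\psi=0$, and then $\delta\theta=0$. The sufficient condition holds.

Otherwise, $\Lambda\subset Y_b$. Choose a finite set $Y^0\subset Y_b$ outside which $Y_b$ is a smooth curve. Let $Y'$ consist of $Y^0$ and the points of that curve at which $d\varphi$ vanishes on the tangent line. This set is compact and semialgebraic.

*Case 2: $\Lambda\subset Y_b$ contains a point outside $Y'$.* The sufficient condition holds there, with $f$ given by local defining equations of the curve.

*Case 3: $\Lambda\subset Y'$.* By F4, the local branches of $\varphi_1$ are locally constant on $Y'$. By compactness, there is a small $\delta>0$ such that $\varphi_1$ has zero increment along the short segment between any two points of $Y'$ less than $2\delta$ apart.

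For $q$ within $\delta$ of $Y'$, define $\Phi(q)$ as the increment of $\varphi_1$ from a point of $Y'$ within $\delta$ to $q$. This is single-valued, vanishes on $Y'$, and satisfies $d\Phi=d\varphi_1$. Thus $\Phi(q^n(t))\to0$ uniformly. However, (1) gives
$$|\Phi(q^n(T))-\Phi(q^n(0))|\ge \frac{T|p_1|}{\max M_{11}}>0.$$
This case cannot occur. $\square$

*Proof of Theorem 3.1.* The error of the group is at least the error of its first four members, so we may take $N=m=4$. Let $Q\neq0$ vanish on the exceptional set of Lemma 3.2. If (5) failed for $\lambda=1$ and every $\varepsilon$, Lemma 3.3 would give an exact motion, contradicting Lemma 3.2.

If $q(t)$ has momenta $\lambda p$, then $q(t/\lambda)$ is a motion with momenta $p$ under rescaled torques. This proves (5) for all $\lambda$. The last assertion follows because the map from initial states to momenta is a submersion. $\square$

*Remark 3.1.* Some exceptional set is necessary. If $L_1=L_2$ and $b_i=\xi_i$, any number of manipulators can fold their end-effectors onto their bases and keep the shape with any momenta.

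### B. Three PA Manipulators

We now show that four cannot be replaced by three. Place the origin of the reference shape at the circumcenter of $\xi_1,\xi_2,\xi_3$.

**Assumption 2.** The three PA manipulators are identical and mutually adjacent. The circumradius $r$ of their triangle satisfies $R_-<r<R_+$ and $G(r^2)\ne0$. Every fully-actuated manipulator $l$ has two PA neighbors and satisfies $R_{l,-}<|\xi_l|<R_{l,+}$.

By Lemma 2.1, the condition on $G$ excludes at most one radius.

Let $e=(e_{12},e_{23},e_{13})$ and $V=\frac12|e|^2$, and let $\hat e_i$ be the gradient of $V$ in $x_i$. For the PA manipulators, we propose
$$\tau_i=-K_P\tilde J_i\cdot\hat e_i-K_D\dot\psi_i+\frac{\alpha_3p_i^2\sin\psi_i}{M_{11}(\psi_i)^2}.\tag{10}$$
The first two terms are the law of [2] for the triangle. The last cancels the centrifugal term in (2), and uses only the manipulator's own state.

A fully-actuated manipulator $l$ with PA neighbors $i,k$ computes the target
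$$x_l^d=x_i+\frac{\xi_l-\xi_i}{\xi_k-\xi_i}(x_k-x_i).$$
Let $(\theta^d,\psi^d)$ be the corresponding joint angles on a fixed inverse-kinematic branch, and let $\tilde\theta=\theta-\theta^d$ and $\tilde\psi=\psi-\psi^d$. By computed torque, the manipulator imposes
$$\ddot\theta=-\tilde\psi-4\dot\psi,\qquad \ddot\psi=\tilde\theta-6\tilde\psi-4\dot\psi.\tag{11}$$
Both laws are distributed. No manipulator needs to know the final rotation rate or another manipulator's momentum.

For $p_0\ne0$, define the *nominal rotation* by placing all bases at $0$ and setting $x_i=e^{\mathrm j\Omega t}\xi_i$, where $\Omega=p_0/M_{11}$. The common sign of $\sin\psi_1,\sin\psi_2,\sin\psi_3$ is chosen so that
$$\beta p_0G(r^2)>0.\tag{12}$$

**Theorem 3.2.** *Let $m=3$, and let Assumptions 1 and 2 hold.*

1. *Let all bases be at $0$. For any $K_P,K_D>0$ and all sufficiently small $|p_0|>0$, the laws (10) and (11) solve Problem 2.1 from every initial state in an open neighborhood of the nominal rotation.*
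2. *For every $p_0\neq0$, a smooth full-state feedback solves Problem 2.1 for all bases and initial states sufficiently close to those of the nominal rotation.*

*In both cases the formation error decays exponentially, and the velocities and torques are bounded.*

*Proof.* We first study exact motions of the triangle, with a common base and $p_i=p_0$. Write them as $x_i=e^{\mathrm j\chi}(\xi_i+a)$, with $a\in\mathbb C$ small. Since $M_{11}=\beta s+\kappa_1+\kappa_2$, equations (3) and (4) give
$$\dot\vartheta_i+\frac{G(s_i)}{M_{11}}\frac{\dot s_i}{s_i}=\frac{p_0}{M_{11}} .$$
Set $\nu=2G(r^2)/M_{11}$ and $c=2\beta r^2/M_{11}$, evaluated on the nominal rotation. To first order,
$$\vartheta_i=\chi+\arg\xi_i+\operatorname{Im}(a/\xi_i),\qquad \log s_i=\log r^2+2\operatorname{Re}(a/\xi_i).$$
The linearized equations are therefore
$$\dot\chi-\Omega+\operatorname{Re}\frac{(\nu-\mathrm j)\dot a+c\Omega a}{\xi_i}=0,\qquad i=1,2,3.$$
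The points $1/\xi_i$ are not collinear. Hence $\dot\chi=\Omega$ and
$$\dot a=-\frac{c\Omega(\nu+\mathrm j)}{1+\nu^2}\,a,\tag{13}$$
which is exponentially stable by (12).

The same calculation shows that $d\varphi_1,d\varphi_2,d\varphi_3$ are independent on rigid velocities. The triangle is infinitesimally rigid and $\tilde J_i\neq0$. It follows that $D=\partial e/\partial\psi$, taken at fixed $\varphi$, is invertible near the nominal rotation.

*Part 1.* Under (10), the PA manipulators obey (1) and
$$\mu\ddot\psi_i+\tfrac12\mu'\dot\psi_i^2=-K_P(D^{\mathrm T}e)_i-K_D\dot\psi_i.\tag{14}$$
By rotational symmetry, only $\eta=(\varphi_1-\varphi_3,\varphi_2-\varphi_3)$ enters these equations. The nominal rotation is an equilibrium in the variables $(\eta,\psi,\dot\psi)$.

Since $D$ is invertible, $e=0$ is locally equivalent to $\psi=\Psi(\eta)$ for a smooth map $\Psi$. Put $\zeta=\psi-\Psi(\eta)$. In the coordinates $(\eta;\zeta,\dot\psi)$, the Jacobian at the equilibrium is
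$$\begin{bmatrix}0&0\\0&H\end{bmatrix}+p_0\begin{bmatrix}A&*\\ *&*\end{bmatrix},$$
with blocks independent of $|p_0|$. Here $p_0A$ is similar to the real matrix of (13). The matrix $H$ is that of
$$\mu\ddot\zeta+K_D\dot\zeta+K_PD^{\mathrm T}D\zeta=0,$$
so it is Hurwitz. As $p_0\to0$, six eigenvalues tend to those of $H$, and the other two equal those of $p_0A$ up to $o(|p_0|)$; this is the usual two-time-scale splitting [12]. The equilibrium is thus exponentially stable for small $|p_0|$.

Fix such a $p_0$. For all $p$ near $(p_0,p_0,p_0)$, the equilibrium persists, with a uniform neighborhood of attraction. At the perturbed equilibrium, (14) gives $D^{\mathrm T}e=0$, so $e=0$ exactly. Since $(q,\dot\psi,p)$ are coordinates on the state space, this proves convergence from an open set of initial states.

For a fully-actuated manipulator, (11) gives a linear error system with characteristic polynomial
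$$z^2(z^2+4z+6)+4z+1=(z+1)^4.$$
Its inputs $\ddot\theta^d$, $\dot\psi^d$ and $\ddot\psi^d$ are small and decay exponentially, because the triangle approaches a uniform rotation about the common base. Hence $x_l-x_l^d\to0$ exponentially.

*Part 2.* By (1), $\ddot e$ equals $D\ddot\psi$ plus a function of the state. By (2), a smooth feedback can therefore impose $\ddot e+2\dot e+e=0$ near the nominal rotation, for all small base displacements.

At the nominal parameters, the linearization in the coordinates $(e,\dot e,\varphi)$ is block triangular. Its blocks are the stable error system, the system (13), and the neutral direction along the rotation. The rotation is thus a hyperbolic attracting periodic orbit. It persists, with a uniform neighborhood of attraction, under small changes of $(b,p)$. Solutions starting in that neighborhood stay where the feedback is defined, and $e\to0$ exponentially.

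The fully-actuated manipulators track $x_l^d$ by ordinary computed torque, since its first two derivatives are functions of the full state. In both parts, solutions remain in a compact set on which the feedback is smooth. This gives boundedness. $\square$

*Remark 3.2.* Rescaling time replaces $(p,K_P,K_D)$ by $(kp,k^2K_P,kK_D)$. Part 1 therefore holds for any $p_0\ne0$ with suitable gains.

### C. Separated Bases

Theorem 3.2 uses bases that are close together. If they are far apart, one nonzero momentum already forces a large error.

**Proposition 3.1.** Let PA manipulator $i$ have $p_i\ne0$, and let $k\ne i$. Under any torques, every time interval longer than $C_i/|p_i|$ contains a time at which
$$|x_i-x_k|\ge|b_i-b_k|-R_{k,+}-R_{i,-}.\tag{15}$$
The constant $C_i$ depends only on the mechanical parameters of manipulator $i$.

*Proof.* Suppose that (15) fails throughout an interval. Then $x_i$ stays in the open disk of radius $|b_i-b_k|-R_{i,-}$ about $b_k$. Hence $y_i$ stays in an open half-plane bounded by a line through $0$, and $|y_i|>R_{i,-}$. So $\arg y_i$ varies by less than $\pi$, and we may take $\psi\in(-\pi,\pi)$.

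It follows that $\theta=\arg y-\arg(L_1+L_2e^{\mathrm j\psi})$ varies by less than $3\pi$. Thus $\varphi$ varies by at most $3\pi+\int_{-\pi}^{\pi}|M_{12}/M_{11}|$. By (1), $\varphi$ is monotone with speed at least $|p_i|/\max M_{11}$, which bounds the length of the interval. $\square$

## IV. Examples

The manipulators simulated in [2] have $L_1=L_2=1.5$ and $(\alpha_1,\alpha_2,\alpha_3)=(3.15,\,0.75,\,1.125)$ in SI units. Hence
$$\beta=0.5,\qquad\kappa_1=2.025,\qquad\kappa_2=-0.375.$$
Assumption 1 holds, and $G$ has no zero in $(0,9)$. The desired shape is a square of side 0.4, whose graph consists of the four sides and the diagonal $(1,3)$.

*Case 1: three versus four.* Let manipulators 1–3 be PA and manipulator 4 be fully actuated. Assumption 2 holds with $r=0.2\sqrt2$, and (12) becomes $p_0\sin\psi_i>0$. By Theorem 3.2, the square is attainable from an open set of bases and initial states. If manipulator 4 also loses its first motor, Theorem 3.1 reduces the set of successful bases and initial states to measure zero.

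*Case 2: the first layout of [2].* The bases are $0$, $5$, $5+3\mathrm j$ and $3\mathrm j$, and only manipulator 4 is PA. If $p_4\ne0$, Proposition 3.1 gives $\limsup|x_4-x_3|\ge2$.

Conversely, by (2) we can regulate $\psi_4$ to $\pi$, which places $x_4$ at $3\mathrm j$. Send the other end-effectors to the reachable points
$$x_1=1.5+2\mathrm j,\qquad x_2=3+2\mathrm j,\qquad x_3=2+3\mathrm j.$$
The sides then have lengths $1.5$, $\sqrt2$, $2$ and $\sqrt{3.25}$, and the diagonal has length $\sqrt{1.25}$. Therefore, for every $p_4\ne0$,
$$\min_{\text{torques}}\ \limsup_{t\to\infty}\ \max_{\text{edges }(i,k)}\big||x_i-x_k|-|\xi_i-\xi_k|\big|=1.6\ \text{m}.$$
In this layout, no controller can make the result of [2] robust to a small initial momentum.

*Case 3: massless links.* This example shows that counting constraints does not by itself exclude four manipulators. Take four arms on a common base at $0$, each with massless links and a unit point mass at the tip. They lie outside the hypotheses of Theorem 3.1: here $\beta=1$ and $\kappa_1=\kappa_2=0$, and $M$ is positive definite only where $\sin\psi\ne0$.

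Consider the classical Cardan motion, realized by the trammel of Archimedes:
$$x_i(t)=e^{\mathrm j\omega t}(\xi_i-a)+\rho e^{-\mathrm j\omega t}.$$
It keeps the shape exactly. It avoids $\sin\psi_i=0$ if $R_-<|\xi_i-a|<R_+$ for all $i$ and $\rho>0$ is small. Its momenta
$$p_i=x_i\times\dot x_i=\omega(|\xi_i-a|^2-\rho^2)$$
are constant, so it needs no torque at the first joints.

Suppose that the four points lie on no common circle or line. Then the functions $|\xi|^2$, $\operatorname{Re}\xi$, $\operatorname{Im}\xi$ and $1$ are independent on them, and $(\omega,a,\rho)\mapsto p$ is a local diffeomorphism for $\omega\rho\ne0$. These four arms can therefore keep the formation forever for an open set of momenta.

## V. Conclusion

Without the rest assumption, four nondegenerate PA manipulators with generic bases and momenta have a recurring formation error that no torque removes and that does not shrink when the momenta are scaled down. Three identical ones can converge to an exact rotating formation when their bases are close and Assumption 2 holds. The constant in Theorem 3.1 comes from compactness and is not explicit. We have also not classified the exceptional base positions.

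## References

[1] H. Wu, B. Jayawardhana, H. G. de Marina, and D. Xu, "Distributed formation control for manipulator end-effectors," *IEEE Trans. Autom. Control*, doi:10.1109/TAC.2022.3225478.

[2] Z. Peng, B. Jayawardhana, and X. Xin, "Distributed formation control of end-effector of mixed planar fully- and under-actuated manipulators," arXiv:2309.07968, 2023.

[3] G. Oriolo and Y. Nakamura, "Control of mechanical systems with second-order nonholonomic constraints: Underactuated manipulators," in *Proc. 30th IEEE Conf. Decision and Control*, 1991, pp. 2398–2403.

[4] X. Lai, J. She, W. Cao, and S. X. Yang, "Stabilization of underactuated planar Acrobot based on motion-state constraints," *Int. J. Non-Linear Mech.*, vol. 77, pp. 342–347, 2015.

[5] Z. Peng, B. Jayawardhana, and X. Xin, "Distributed end-effector formation control for mixed fully- and under-actuated manipulators with flexible joints," arXiv:2310.01101, 2023.

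[6] J. W. Grizzle, C. H. Moog, and C. Chevallereau, "Nonlinear control of mechanical systems with an unactuated cyclic variable," *IEEE Trans. Autom. Control*, vol. 50, 2005.

[7] K. Nanos and E. Papadopoulos, "On the use of free-floating space robots in the presence of angular momentum," *Intell. Service Robot.*, vol. 4, 2011.

[8] H. G. de Marina, B. Jayawardhana, and M. Cao, "Distributed rotational and translational maneuvering of rigid formations and their applications," arXiv:1604.07849, 2016.

[9] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[10] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge Univ. Press, 1998.

[11] C. Gosselin and J. Angeles, "Singularity analysis of closed-loop kinematic chains," *IEEE Trans. Robot. Autom.*, vol. 6, 1990.

[12] P. Kokotović, H. K. Khalil, and J. O'Reilly, *Singular Perturbation Methods in Control: Analysis and Design*. Academic Press, 1986.
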